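\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,enumerate}

\newcommand{\zz}{\mathbb Z}
\newcommand{\rr}{\mathbb R}
\newcommand{\qq}{\mathbb Q}
\newcommand{\ff}{\mathbb F}
\newcommand{\vones}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathcal S}
\newcommand{\Hyp}{\mathcal B}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\AGL}{AGL}
\DeclareMathOperator{\AGGL}{A\Gamma L}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dir}{dir}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

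\title{On Finiteness and Universality of Lattice-Free Orbit Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An integral vector is a \emph{core point} of a finite group of unimodular matrices if the convex hull of its orbit is lattice-free. Herr, Rehn and Sch\"urmann asked which groups have only finitely many core points up to translation by fixed vectors, and studied this question for transitive permutation groups. We give an algorithm that answers it for every finite subgroup of $\GL_n(\zz)$, and we show that every infinite set of core points of a group contains an arithmetic progression or an orbit of a unit. For permutation groups with any number of orbits, none of length two, we obtain an explicit criterion: finiteness holds exactly when the stabilizer of each set is $2$-homogeneous on each orbit that the set misses. In contrast, the lattice-free orbit polytopes of maximal dimension can encode the integer solutions of an arbitrary polynomial equation. It is therefore undecidable whether a given group has such a polytope, and whether it has finitely many.
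\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\Gamma\le\GL_n(\zz)$ be a finite group. The orbit polytope $\conv(\Gamma z)$ of an integral vector $z$ is \emph{lattice-free} if it has no integral points besides its vertices, and $z$ is then called a \emph{core point}. Core points are the test points of symmetric integer optimization. Every $\Gamma$-invariant convex set with an integral point contains a core point \cite[Theorem~4]{HRS13}, and no orbit of core points can be omitted from this statement. If their number is finite up to translation by fixed vectors, they can be listed once and used for all problems with the same symmetry. Herr, Rehn and Sch\"urmann \cite{HRS15} asked for which groups this is the case, and suggested parametrizations as a substitute for the other groups.

The known answers concern special classes. Finiteness holds for symmetric and alternating groups \cite{BHJ13}, for $2$-homogeneous groups \cite{HRS15}, and more generally when the complement of the fixed space is irreducible \cite[Theorem~3.13]{Rehn}. It passes to direct products \cite[Theorem~8]{HRS13}. It fails for imprimitive transitive groups and for transitive groups with an irrational invariant subspace \cite{HRS15}. Ladisch and Sch\"urmann \cite{LS18} explained the latter case by units in the centralizer. Intransitive groups are named in \cite{HRS15} as a major open task.

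In this paper we settle the finiteness question for all finite subgroups of $\GL_n(\zz)$. We also show that in general there is no effective classification of the core points whose orbits span the space.

\bigskip

Section~\ref{sec:basic} contains definitions and three tools, which adapt ideas from \cite{HRS15,LS18}. In Section~\ref{sec:decide} we prove that finiteness is decidable, and that a complete list can be computed when it holds (Theorem~\ref{thm:decide}). The proof also shows that there are only two sources of infinitely many core points, namely arithmetic progressions and orbits of units. Both may come from a proper subgroup acting on a proper affine subspace. The main step is to locate these subspaces.

In Section~\ref{sec:perm} we turn to permutation groups with arbitrarily many orbits. If no orbit has length two, we characterize finiteness by the $2$-homogeneity of set stabilizers (Theorem~\ref{thm:perm}). For a single orbit the criterion reduces to \cite[Conjecture~21]{HRS15}, and we include a proof of this case because the general one needs it. An example of degree eleven shows that the restriction on orbit lengths cannot be dropped. The classification of finite simple groups is not used.

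In Section~\ref{sec:universal} we consider orbit polytopes of maximal dimension. For every integer polynomial we construct a group whose lattice-free orbit polytopes of maximal dimension correspond to the integer zeros of the polynomial (Theorem~\ref{thm:universal}). This is an arithmetic counterpart of Mn\"ev's universality theorem \cite{Mnev}. By Matiyasevich's theorem \cite{Mat}, no algorithm decides whether such polytopes exist for a given group, or whether their number is finite.

\section{Basic definitions and tools}\label{sec:basic}

\subsection{Flats and core points}

We fix a $\Gamma$-invariant inner product with rational Gram matrix, the standard one for permutation groups. We write $x|_V$ for the orthogonal projection of $x$ onto $V$ and $\Gamma_x$ for the stabilizer of $x$. Irreducibility always refers to $\rr$. The characteristic vector of a set $A$ is $\vones_A$.

A \emph{flat} is the affine hull of a nonempty set of integral points. The linear space parallel to a flat $A$ is $\dir A$. The flats parallel to $\fix(\Gamma)^\perp$ are the \emph{layers}. \emph{Translation} always means translation by a vector in $\fix(\Gamma)\cap\zz^n$. There are finitely many layers up to translation, and distinct points of one layer are not translates. So $\Gamma$ has finitely many core points up to translation if and only if each layer contains finitely many.

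Let $\Delta=\conv(\Gamma)$. This is a rational polytope of matrices, it is closed under multiplication, and $\conv(\Gamma x)=\Delta x$. For $\lambda=\sum_\gamma\lambda_\gamma\gamma\in\Delta$ we have $\|\lambda x\|\le\|x\|$. By strict convexity, equality forces all $\gamma$ with $\lambda_\gamma>0$ into one left coset of $\Gamma_x$. In particular, a shortest integral point of an invariant convex set is a core point. The next lemma isolates the argument behind \cite[Proposition~24]{HRS15}.

\begin{lemma}\label{lem:lift}
Let $b\in\rr^n$ and let $z$ be a core point of $\Gamma_b$. Suppose that every integral point of $\conv(\Gamma z)$ has the form $\lambda z$ with $\lambda\in\Delta$ and $\|\lambda b\|=\|b\|$. Then $z$ is a core point of $\Gamma$.
\end{lemma}

\begin{proof}
Such a $\lambda$ is supported on a coset $\gamma\Gamma_b$. Thus $\gamma^{-1}\lambda z$ is an integral point of $\conv(\Gamma_b z)$, and so it lies in $\Gamma_b z$.
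\end{proof}

\subsection{Large projections}

We need an explicit variant of \cite[Theorem~9]{HRS15}; compare also \cite{BB05}.

\begin{lemma}\label{lem:ball}
Let $H\le\Gamma$ fix the point $b$, and let $U$ be an $H$-invariant subspace without nonzero fixed vectors. Let $U_1,\dots,U_k$, $k\ge1$, be distinct irreducible $H$-subspaces of $U$, each of multiplicity one in $U$, and let $w_i\in U_i$. Suppose that an $H$-invariant convex set $P$ contains, for each $i$, a point $b+u$ with $u\in U$ and
\[
\|u|_{U_i}\|\ge k\,(\dim U_i)\,\|w_i\|.
\]
Then $b+w_1+\dots+w_k\in P$.
\end{lemma}

\begin{proof}
It suffices to show $b+kw_i\in P$ for each $i$. The $H$-average of any vector in $U$ is zero, which settles the case $w_i=0$. Otherwise put $v=u|_{U_i}\ne0$ and $d=\dim U_i$. The map
\[
U_i\to U,\qquad x\mapsto\frac1{|H|}\sum_{h\in H}\langle hv,x\rangle\,hu
\]
commutes with $H$. Its image therefore lies in $U_i$, and we may replace $hu$ by $hv$. So the map is self-adjoint and hence scalar. Its trace shows that the scalar is $\|v\|^2/d$. It follows that
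\[
b+kw_i=\frac1{|H|}\sum_{h\in H}\Bigl(1+\frac{kd\,\langle hv,w_i\rangle}{\|v\|^2}\Bigr)\,h(b+u).
\]
The terms in parentheses are nonnegative and have average one.
\end{proof}

\subsection{Two constructions of infinite sequences}

Let $H\le\Gamma$ and let $B$ be an $H$-invariant flat with direction $U$. The point $b\in B$ closest to the origin is rational and fixed by $H$. By the \emph{rational components} of $U$ we mean the real spans of the isotypic components of the $\qq H$-module $U\cap\qq^n$. They are pairwise orthogonal. An irreducible rational component has multiplicity one in $U$.

\begin{definition}
A core point $s\in B$ of $H$ is \emph{rigid} for $(H,B)$ if $H$ fixes no nonzero vector of $U$, and every rational component $X$ of $U$ with $(s-b)|_X\neq0$ is irreducible.
\end{definition}

Rigidity is decidable. The rational components can be computed from the character table of $H$. A component is irreducible exactly when all its self-adjoint endomorphisms commuting with $H$ are scalar.

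The use of the centralizer in the next lemma is due to Ladisch and Sch\"urmann. We rely on \cite[Lemma~4.5]{LS18}: an order in a finite-dimensional division algebra $D$ over $\qq$ has infinitely many units if $D\otimes_\qq\rr$ is not a division algebra.

\begin{lemma}\label{lem:nonrigid}
If $s$ is not rigid for $(H,B)$, then $B$ contains pairwise distinct core points of $H$ of one of the forms
\begin{equation}\label{eq:families}
s+jv\quad(j\in\zz)\qquad\text{or}\qquad b+\eps^j(s-b)\quad(j\in\zz),
\end{equation}
where $v\in\zz^n$ and $\eps$ is a linear automorphism of $U$ commuting with $H$.
\end{lemma}

\begin{proof}
Let $L=U\cap\zz^n$, so that $B\cap\zz^n=s+L$. An affine map of $B$ that commutes with $H$ and permutes $s+L$ preserves the core points of $H$ in $B$. If $H$ fixes a nonzero $v\in L$, we use $x\mapsto x+v$. Otherwise there is a reducible rational component $X$ with $(s-b)|_X\ne0$.

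Suppose that $X\cap\qq^n$ is a direct sum of at least two simple modules. Project onto a summand in which $s-b$ has a nonzero component, and map this summand isomorphically onto another one. This gives a rational endomorphism $N$ of $U$ that commutes with $H$ and satisfies $N^2=0$ and $N(s-b)\ne0$. After scaling, $N$ maps $L$ and $s-b$ into $L$. The map $x\mapsto x+N(x-b)$ produces the first family, with $v=N(s-b)$.

Suppose that $X\cap\qq^n$ is simple. Its endomorphism ring $D$ is a division algebra, while $D\otimes\rr$ is not, because $X$ is reducible. Hence infinitely many elements of $D$ are automorphisms of $L\cap X$. An infinite subgroup of $\GL_m(\zz)$ has an element of infinite order, so we find such an automorphism $\eps$ of infinite order. Extend it by the identity on the other components. Choose an integer $q\ge 1$ such that $qL$ and $q(s-b)$ lie in the sum of the lattices $L\cap X'$, where $X'$ runs over the rational components. Replacing $\eps$ by a power, we may assume $\eps\equiv\id\pmod q$ on $L\cap X$. Then $\eps^{\pm1}-\id$ maps $L$ and $s-b$ into $L$, so $x\mapsto b+\eps(x-b)$ permutes $s+L$. The resulting points are distinct, since $\eps^j-\id$ is invertible on $X$ for $j\neq0$.
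\end{proof}

\section{Finiteness is decidable for every group}\label{sec:decide}

\begin{theorem}\label{thm:decide}
For every finite group $\Gamma\le\GL_n(\zz)$ exactly one of the following holds.
\begin{enumerate}[(a)]
\item The number of core points is finite up to translation.
\item Some layer contains pairwise distinct core points of one of the forms \eqref{eq:families}.
\end{enumerate}
There is an algorithm that, given generators of $\Gamma$, decides which case occurs, and in case (a) lists all core points up to translation.
\end{theorem}

As in Lenstra's algorithm \cite{Len83}, we repeatedly reduce a flat to finitely many smaller flats. The difficulty is that these flats are no longer invariant. A flat may have a trivial stabilizer and still contain no core point, because convex combinations of group elements carry it to integral points elsewhere. We therefore follow these combinations as far towards the origin as possible. There we find a flat on which a subgroup alone determines the core points.

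\subsection{Covering flats}

For flats $A,B$ let $\Delta(A,B)=\{\lambda\in\Delta:\lambda A\subseteq B\}$. This is a computable rational polytope.

\begin{definition}
The flat $A$ \emph{covers} the flat $B$ if $\Delta(A,B)\ne\emptyset$ and
\[
\dir B=\sum_{\lambda\in\Delta(A,B)}\lambda\dir A .
\]
\end{definition}

It suffices to sum over the vertices of $\Delta(A,B)$. Every flat covers itself. If $A$ lies in a layer, then all flats covered by $A$ lie in the same layer. Two further properties follow directly from the definition.
\begin{enumerate}[(C1)]
\item If $A$ covers $B$, and $\lambda\in\Delta$ is rational with $\lambda B\cap\zz^n\ne\emptyset$, then $A$ covers the flat $\lambda B$.
\item If $A$ covers $B$ and $B'$, and $B\cap B'\ne\emptyset$, then $A$ covers the affine hull of $B\cup B'$.
\end{enumerate}
For (C1) we use $\lambda\Delta(A,B)\subseteq\Delta(A,\lambda B)$. For (C2) we use that the affine hull has direction $\dir B+\dir B'$.

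\begin{lemma}\label{lem:list}
Given a flat $A$, one can compute finitely many flats $B_1,\dots,B_t$ covered by $A$ such that every flat covered by $A$ is contained in one of them.
\end{lemma}

\begin{proof}
We process flats $F$ with $\Delta(A,F)\ne\emptyset$, starting with $F=\rr^n$. Compute the rational space
\[
U=\sum_{\lambda\in\Delta(A,F)}\lambda\dir A\subseteq\dir F .
\]
If $U=\dir F$, then $A$ covers $F$, and we output $F$. Otherwise we process all flats $F'\subseteq F$ with $\dir F'=U$ and $\Delta(A,F')\neq\emptyset$. For a fixed $a\in A$, each of them meets the bounded set $\Delta a$. Flats with direction $U$ correspond to the points of the lattice $\zz^n|_{U^\perp}$. So there are finitely many $F'$, and they can be computed. The procedure ends because the dimension drops.

If $A$ covers a flat $B\subseteq F$, then $\dir B\subseteq U$. Thus either $F$ is output, or $B+U$ is one of the flats $F'$. By induction, $B$ lies in an output flat.
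\end{proof}

\begin{proposition}\label{prop:stable}
Given a flat $A$, one can compute a flat $B$ covered by $A$ and a subgroup $H\le\Gamma$ preserving $B$ such that every core point of $H$ in $B$ is a core point of $\Gamma$.
\end{proposition}

\begin{proof}
Among $B_1,\dots,B_t$ consider the flats of least distance from the origin, and let $B$ be one of largest dimension among these. Let $b$ be its point closest to the origin, and put $H=\Gamma_b$. By Lemma~\ref{lem:list}, every flat covered by $A$ has distance at least $\|b\|$ from the origin.

Let $h\in H$. The flats $B$ and $hB$ meet in $b$. By (C1) and (C2), the affine hull of $B\cup hB$ is covered by $A$, and so it lies in some $B_i$. This $B_i$ contains $b$, hence $\dim B_i\le\dim B$. We conclude that $hB=B$.

Now let $z\in B$ be a core point of $H$, and let $y\in\conv(\Gamma z)$ be integral. The polytope $\{\lambda\in\Delta:\lambda z=y\}$ is rational, so it contains a rational $\lambda$. By (C1), $A$ covers $\lambda B$. As $\lambda b\in\lambda B$, we get $\|\lambda b\|\ge\|b\|$ and thus equality. Lemma~\ref{lem:lift} shows that $z$ is a core point of $\Gamma$.
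\end{proof}

\subsection{The algorithm}

\begin{proposition}\label{prop:step}
Let $A$ be a flat in a layer, let $B$ and $H$ be as in Proposition~\ref{prop:stable}, and let $s$ be a shortest integral point of $B$. Then $s$ is a core point of $\Gamma$. If $s$ is rigid for $(H,B)$, one can compute finitely many flats properly contained in $A$ such that every core point of $\Gamma$ in $A$ lies in $\Gamma s$ or in one of these flats.
\end{proposition}

\begin{proof}
The point $s$ is a core point of $H$, and hence of $\Gamma$. Assume that it is rigid. Write $s-b=w_1+\dots+w_k$, where the $w_i$ are nonzero and lie in distinct rational components $U_i$ of $U=\dir B$. If $k=0$, then $s=b$ is the $H$-average of $\lambda x$, for any $x\in A$ and $\lambda\in\Delta(A,B)$. So every core point in $A$ lies in $\Gamma s$.

Let $k\geq1$. Since $A$ covers $B$, for each $i$ there is a vertex $\lambda_i$ of $\Delta(A,B)$ such that the rational affine map
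\[
\psi_i\colon A\to U_i,\qquad \psi_i(x)=(\lambda_ix-b)|_{U_i}
\]
is not constant. The set $\psi_i(A\cap\zz^n)$ is an affine lattice. So only finitely many of its points have norm less than $k(\dim U_i)\|w_i\|$. Their preimages, for $i=1,\dots,k$, are flats properly contained in $A$.

Let $x\in A$ be an integral point outside these flats. The polytope $\conv(\Gamma x)$ is $H$-invariant and contains all $\lambda_ix$. By Lemma~\ref{lem:ball} it contains $s$. If $x$ is a core point, then $x\in\Gamma s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
The two cases exclude each other. Start with representatives of the layers up to translation, and apply Proposition~\ref{prop:step} to each of them. If $s$ is not rigid, then Lemma~\ref{lem:nonrigid} and Proposition~\ref{prop:stable} give case (b), and we stop. If $s$ is rigid, we record $\Gamma s$ and continue in the same way with the smaller flats. The recursion branches finitely and has depth at most $n$. If it never stops in case (b), the recorded orbits are exactly the core points in the chosen layers.
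\end{proof}

\begin{remark}
The sequences \eqref{eq:families} grow at most exponentially. Hence the number of core points of norm at most $R$ in a layer is either bounded or at least a constant times $\log R$ for large $R$. We make no claim about the efficiency of the algorithm.
\end{remark}

\section{Permutation groups -- set stabilizers decide}\label{sec:perm}

In this section $\Gamma\le\Sym_n$ permutes coordinates. A layer is then given by the coordinate sums over the orbits. We write $\Gamma_A$ for the setwise stabilizer of $A\subseteq[n]$. A group is \emph{$2$-homogeneous} on a set $\Omega$ if it is transitive on the two-element subsets. For $|\Omega|\ge3$, this holds exactly when the group acts irreducibly on the vectors in $\rr^\Omega$ with sum zero \cite[Lemma~2]{Cam72}.

\begin{theorem}\label{thm:perm}
Let $\Gamma\le\Sym_n$ have no orbit of length two. The following are equivalent.
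\begin{enumerate}[(a)]
\item $\Gamma$ has finitely many core points up to translation.
\item For every orbit $\Omega$ with $|\Omega|\ge3$ and every set $A\subseteq[n]\setminus\Omega$, the group $\Gamma_A$ is $2$-homogeneous on $\Omega$.
\end{enumerate}
\end{theorem}

\subsection{Necessity}

We use \cite[Theorem~28]{HRS15}, by which a transitive imprimitive group has infinitely many core points in the layer with coordinate sum one.

\begin{lemma}\label{lem:oneorbit}
If $T\le\Sym_n$, $n\geq3$, is not $2$-homogeneous, then it has infinitely many core points with the same coordinate sum.
\end{lemma}

\begin{proof}
If $T$ is intransitive, take the multiples of a nonzero fixed integral vector with sum zero. By the theorem just quoted, we may now assume that $T$ is transitive and primitive. Suppose that the layer $F$ with sum one contains only finitely many core points. The orbit of the core point $e_1$ spans $\rr^n$. So Lemma~\ref{lem:nonrigid} shows that all rational components of $\vones^\perp$ are irreducible. As $\vones^\perp$ is reducible, it is an orthogonal sum $V\oplus W$ of nonzero rational invariant subspaces.

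Let $S_\theta$ be the linear map that multiplies $W$ by $\theta$ and fixes $W^\perp$. For infinitely many positive integers $\theta$ the point $S_\theta e_1$ is integral. Its orbit polytope is $S_\theta\conv(e_1,\dots,e_n)$, and it contains a core point. Some core point $x\in F$ occurs for infinitely many $\theta$. Passing to the limit in $S_\theta^{-1}x\ge0$ gives $x|_{W^\perp}\ge0$, coordinatewise.

Among all integral $x\in F$ with $b=x|_{W^\perp}\ge0$, choose one with $\|b\|$ minimal. If $z\in x+W$ and $\lambda\in\conv(T)$, then $(\lambda z)|_{W^\perp}=\lambda b\ge0$. Thus $\|\lambda b\|=\|b\|$ whenever $\lambda z$ is integral. By Lemma~\ref{lem:lift}, all core points of $T_b$ in $x+W$ are core points of $T$. By Lemma~\ref{lem:nonrigid}, $T_b$ fixes no nonzero vector of $W$.

So $b$ is the $T_b$-average of $x$. It is therefore constant on each orbit of $T_b$, with an integral sum over that orbit. Since $b\ge0$ has total sum one, $b=\vones_O/|O|$ for one orbit $O$. For $g\in T$ we have $\vones_{gO}\in W^\perp$, and hence
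\[
\frac{|O\cap gO|}{|O|}=\langle b,\vones_{gO}\rangle=\langle x,\vones_{gO}\rangle\in\zz .
\]
Thus $O$ is a block. It is not a single point, because $e_i\notin W^\perp$. By primitivity $O=[n]$, that is, $x\in\frac1n\vones+W$. Exchanging $V$ and $W$, we also find an integral $x'\in\frac1n\vones+V$. Then $\langle x,x'\rangle=1/n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}, (a)$\Rightarrow$(b)]
Suppose that $\Gamma_A$ is not $2$-homogeneous on $\Omega$. By Lemma~\ref{lem:oneorbit}, it has infinitely many core points $x\in\zz^\Omega$ with the same sum. Extend them by zero and consider the points $z=\vones_A+x$. They lie in one layer and are core points of $\Gamma_A$. If $\lambda\in\Delta$ and $\lambda z$ is integral, then $\lambda\vones_A$ is a $0/1$-vector with $|A|$ ones. By Lemma~\ref{lem:lift} with $b=\vones_A$, each $z$ is a core point of $\Gamma$.
\end{proof}

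\subsection{Sufficiency}

We combine a minimality argument with the parity idea of \cite[Lemma~18]{HRS15}.

\begin{proof}[Proof of Theorem~\ref{thm:perm}, (b)$\Rightarrow$(a)]
Suppose that $z^{(1)},z^{(2)},\dots$ are distinct core points in one layer. After passing to a subsequence, their restrictions to each orbit are either constant or tend to infinity. Let $I$ be the union of the orbits of the first kind, and let $a\in\zz^I$ be the common restriction. The remaining orbits $\Omega_1,\dots,\Omega_r$ have length at least three, and $r\ge1$. Let $V_j\subset\rr^{\Omega_j}$ be the subspace of vectors with sum zero. We may assume that $z^{(k)}|_{V_j}$, scaled to norm one, converges to a vector $w_j$.

Call $y\in\zz^I$ \emph{good} if the space
\[
U_j(y)=\operatorname{span}\{\lambda w_j:\lambda\in\Delta,\ \lambda a=y\}\subseteq V_j
\]
is nonzero for every $j$. The point $a$ is good. Let $y$ be a good point of minimal norm. For each $j$ choose $p_j\in\Omega_j$ such that the $p_j$-coordinate does not vanish on $U_j(y)$. Let $T_j$ be the stabilizer of the set
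\[
\{i\in I: y_i\text{ odd}\}\cup\{p_l:l\ne j\}.
\]
It fixes each $p_l$ with $l\neq j$, and by (b) it is irreducible on $V_j$.

We claim that $T_j$ fixes $y$. For $g\in T_j$ the point $y'=(y+gy)/2$ is integral, and $U_l(y')\supseteq(\id+g)U_l(y)$ for all $l$. For $l\ne j$ this space is nonzero, because $g$ fixes $p_l$. Therefore $y'$ is good unless $g$ acts as $-\id$ on $U_j(y)$. By minimality, every $g\in T_j$ that moves $y$ acts as $-\id$ on $U_j(y)$. If such elements exist, they form the complement of a proper subgroup and hence generate $T_j$. Then every line in $U_j(y)$ is $T_j$-invariant. This is impossible, as $V_j$ is irreducible of dimension at least two.

So $H=\Gamma_y$ contains all $T_j$ and is irreducible on each $V_j$. For $l\ne j$, the group $T_j$ fixes a nonzero vector in $V_l$ but none in $V_j$. The $V_j$ are thus pairwise non-isomorphic $H$-modules. Let $U=\bigoplus_jV_j$. Let $b$ be the point of our layer that equals $y$ on $I$ and is constant on each $\Omega_j$.

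For each $j$ choose $\lambda_j\in\Delta$ with $\lambda_ja=y$ and $\lambda_jw_j\ne0$. Then $\lambda_jz^{(k)}\in b+U$, and its projection onto $V_j$ tends to infinity. By Lemma~\ref{lem:ball}, any given point of $b+U$ lies in $\conv(\Gamma z^{(k)})$ for all large $k$. But $b+U$ contains an integral point, and for large $k$ this point is shorter than $z^{(k)}$. This is a contradiction.
\end{proof}

\subsection{Examples}

\begin{example}
Let $m\ge3$ and let $q\equiv1\pmod4$ be a prime power. Let $\Gamma\le\Sym_m\times\AGL(1,q)$ consist of the pairs $(\sigma,\,x\mapsto\alpha x+\beta)$ for which $\sigma$ is even exactly when $\alpha$ is a square. It contains the alternating group on $[m]$, and every subset of $[m]$ is preserved by a transposition. So condition (b) holds, although $\Gamma$ contains no direct product of two $2$-homogeneous groups on its orbits.

In contrast, let $\Sym_6$ act on $6+6$ points by its two inequivalent actions. The stabilizer of three points of one orbit has order $36$, which is not divisible by $\binom62=15$. So there are infinitely many core points up to translation. $\blacksquare$
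\end{example}

\begin{example}
Orbits of length two must be excluded, even if (b) is strengthened to require transitivity on them. Let $\Gamma=\AGGL(1,9)$ act on $\ff_9=\ff_3[i]$ and on the two cosets of $\Gamma^+=\AGL(1,9)$. The group $\Gamma^+$ is $2$-transitive on $\ff_9$. Up to $\Gamma^+$ and complements, the subsets of $\ff_9$ are the subsets of $\ff_3$ and
\[
\{0,1,i\},\qquad \ff_3\cup\{i\},\qquad\{\pm1,\pm i\},\qquad\{\pm1,\pm(1+i)\}.
\]
Each is preserved by a map $x\mapsto\alpha\bar x$, with $\alpha=1,\,i,\,-1,\,1,\,1+i$, respectively. So the strengthened condition holds.

Let $a=2e_{1+i}+e_{-1-i}+e_1+e_{-1}$. Its stabilizer is trivial. Its support is a parallelogram that is not a \emph{square} $\{c\pm\alpha,c\pm i\alpha\}$. An integral point of $\conv(\Gamma a)$ with an entry $2$ is a vertex. Any other integral point is $\vones_S$ with $|S|=5$. It is a convex combination of vertices $\vones_S+e_p-e_q$ with $p,q\in S$, and the weights form a circulation on the corresponding arcs $q\to p$.

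If $S$ is a union of two crossing lines, it contains only one parallelogram, and the arcs form no cycle. Otherwise $S=\ff_3\cup\{i+1,i-1\}$ up to $\Gamma^+$. Here $S\setminus\{q\}$ is a parallelogram only for $q\in\ff_3$, and it is a square for $q=0$. So only the arcs $1\to-1$ and $-1\to1$ can be used, with equal weights. They are exchanged by $x\mapsto-\bar x$, which is not in $\Gamma^+$.

Consequently, every point of the orbit polytope of $(a,j,1-j)$ above $\vones_S$ ends in $(\frac12,\frac12)$. So $(a,j,1-j)$ is a core point for every $j\in\zz$. $\blacksquare$
\end{example}

\section{Maximal dimension -- Hilbert's tenth problem}\label{sec:universal}

If the fixed space is a line, orbit polytopes have dimension at most $n-1$. Those of smaller dimension belong to proper subrepresentations, so a classification would naturally concentrate on dimension $n-1$. We show that this problem contains every Diophantine equation. For $f\in\zz[x_1,\dots,x_k]$ let $Z(f)\subseteq\zz^k$ be the set of integer zeros.

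\begin{theorem}\label{thm:universal}
From $f$ one can compute a positive integer $c$ and a finite group $\Gamma\le\GL_n(\zz)$ with $\dim\fix(\Gamma)=1$ such that the lattice-free orbit polytopes of dimension $n-1$, up to translation, are in bijection with $Z(f)\times\{1,\dots,c\}$. Moreover, $\rr^n$ is a direct sum of pairwise non-isomorphic irreducible rational $\Gamma$-subspaces.
\end{theorem}

The last property makes the normalizer of $\Gamma$ in $\GL_n(\zz)$ finite \cite[Theorem~4.1]{LS18}. So passing to the normalizer equivalence of \cite{LS18} does not affect finiteness for these groups.

The proof has three steps. We first express $f=0$ by parity conditions on orbit polytopes of several different groups. We then describe a lattice in which such conditions appear as sections of a single orbit polytope. Finally, we use maximal dimension to force all of them to be present at once.

\subsection{Arithmetic by parity tests}

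Let $\Hyp_m$ be the group of signed permutation matrices of size $m$. For $K\le\Hyp_m$, call $w\in\zz^m$ \emph{$K$-even} if every integral point of $\conv(Kw)$ has even coordinate sum.

\begin{lemma}\label{lem:tests}
\leavevmode
\begin{enumerate}[(i)]
\item Let $K=\{\pm\id\}$. An integer is $K$-even if and only if it is zero. A pair is $K$-even if and only if it is an integer multiple of a primitive vector with odd entries.
\item Let $K$ act on $\zz^2\times\zz^2$, generated by $(p,q)\mapsto(q,p)$ and $(p,q)\mapsto(-p,q)$. If $p$ and $q$ have odd entries, then $(p,q)$ is $K$-even if and only if $\det(p,q)=0$.
\item Let $K=\pm\Sym_l$. A vector with a positive and a negative entry is $K$-even if and only if its coordinate sum is zero.
\item Let $K=\pm\Sym_3$ and $xy>0$. Then $(x,y,0)$ is $K$-even if and only if $|x|=|y|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w\neq0$, the integral points of the segment $[-w,w]$ are multiples of the primitive vector in its direction, and they include this vector.

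(ii) If $p$ and $q$ are parallel, they are multiples of a primitive vector $v$ with odd entries. All integral points of the polytope then have the form $(jv,j'v)$, with even sum. Otherwise the polytope contains the lattice triangle $\conv(0,p,q)\times\{0\}$, and hence a unimodular triangle. One vertex of the latter has odd sum.

(iii) If the sum is zero, it is zero on the whole polytope. Otherwise we may assume that the sum is $s\ge1$. Describe a point $(\alpha,\beta,\dots,\beta)$ by its first entry and its sum. Averaging over $\Sym_{l-1}$ shows that the polytope contains the points $\pm(\mu,s)$ for every entry $\mu$ of the vector. There are entries $\mu\ge1$ and $\mu\le-1$. So the polytope contains $(1,s)$ and $(1,-s)$, and thus $(1,1)$. This last point is $e_1$.

(iv) If $|x+y|\ge3$, averaging over $\Sym_3$ shows that $(1,1,1)$ lies in the polytope. If $|x|=|y|=1$, the polytope consists of the combinations of $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ whose coefficients have absolute sum at most one. For an integral point with odd sum, all three coefficients lie in $\frac12+\zz$. So there is no such point.
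\end{proof}

\begin{proposition}\label{prop:encode}
From $f$ one can compute subgroups $K_1,\dots,K_r\le\Hyp_m$, $r\geq 2$, such that the nonzero vectors that are $K_j$-even for all $j$ are in bijection with $Z(f)\times\{\pm1\}$.
\end{proposition}

\begin{proof}
A \emph{test} lets one of the groups in Lemma~\ref{lem:tests} act on a tuple of distinct coordinates, some possibly negated, and fixes all other coordinates. Each of these groups contains $-\id$. So $w$ passes a test exactly when it has even sum and the tuple is even for the group.

We use coordinates $\zeta$, $c_1,\dots,c_5$, $X_1,\dots,X_k$ and further auxiliary coordinates. First we impose the following tests:
\begin{itemize}
\item test (i) on $\zeta$, and on $(c_1,v)$ for every coordinate $v$ other than $\zeta$ and $c_1$;
\item test (iv) on $(c_i,c_j,\zeta)$ and $(c_i,-c_j,\zeta)$ for all $i<j$;
\item test (ii) on all quadruples of distinct coordinates among $c_1,\dots,c_5$.
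\end{itemize}
Let $w\ne0$ pass them. By the first group of tests, $\zeta=0$ and all other coordinates are nonzero with the same $2$-adic valuation. By the second, $|c_i|=1$, so these coordinates are odd. By the third, any four of the $c_i$ have product one, so all $c_i$ are equal. Since $w$ and $-w$ pass the same tests, we may assume $c_i=1$. Conversely, a vector with $\zeta=0$, all $c_i=1$, odd remaining entries and even sum passes these tests. Here we use (iii) for $(1,-1,0)$.

For distinct odd coordinates $x,y,z,v$ other than $c_1,c_2$ we can now impose
\begin{center}
\begin{tabular}{ll}
$v=\pm x$ & by test (iii) on $(\pm x,-v,c_1,-c_2)$,\\
$v=x+y+z$ & by test (iii) on $(x,y,z,-v,c_1,-c_2)$,\\
$v=xy$ & by test (ii) on $p=(x,c_1)$, $q=(v,y)$.
\end{tabular}
\end{center}
These operations produce odd numbers from odd numbers, and the first one makes copies. For $e=\deg f$, the polynomial
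\[
F(X)=2^{e+1}f\bigl((X_1-1)/2,\dots,(X_k-1)/2\bigr)
\]
has even integer coefficients. So $1+F$ arises from $1$ by repeatedly adding two equal signed monomials. We compute it from $c_3$ and the $X_i$ with a new auxiliary coordinate for each operation, and we require the result to equal $c_3$. If necessary, we add one more copy to make the number of odd coordinates even. A nonzero $w$ passing all tests is then determined by the sign of $c_1$ and an odd zero of $F$, and each such pair occurs. The odd zeros of $F$ correspond to $Z(f)$.
\end{proof}

\subsection{Selector coordinates}

Let a finite group $H$ act linearly on a lattice $Y$ and on a finite-dimensional $\ff_2$-space $Q$, and let it permute a finite set $\Sigma$ of \emph{selectors}. Let $\pi\colon Y\to Q$ be an equivariant homomorphism, $\kappa\colon\Sigma\to Q$ an equivariant map, and $\tau\in Q$ a nonzero fixed vector. Define
\[
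\Lambda=\Bigl\{(t,a,y)\in\zz\times\zz^\Sigma\times Y:\ \pi(y)=t\tau+\sum_{\sigma\in\Sigma}a_\sigma\kappa(\sigma)\Bigr\},
\qquad\Gamma=\{\pm1\}^\Sigma\rtimes H .
\]
The group $\Gamma$ acts on $\Lambda$, where the first factor changes the signs of $a$ only. For $A\subseteq\Sigma$ put
\[
\kappa(A)=\sum_{\sigma\in A}\kappa(\sigma),\qquad Y_A=\{y\in Y:\pi(y)=\tau+\kappa(A)\}.
\]

\begin{lemma}\label{lem:selector}
Up to sign changes, every core point of $\Gamma$ in $\Lambda$ with $t=1$ has the form $(1,\vones_A,y)$ with $y\in Y_A$. For such a point and $B\subseteq A$, let
\[
P_B=\conv\{hy: h\in H,\ B\subseteq hA\}.
\]
The point is a core point if and only if $P_A\cap Y_A=H_Ay$ and $P_B\cap Y_B=\emptyset$ for all $B\subsetneq A$. In that case the vectors $\kappa(\sigma)$, $\sigma\in A$, are linearly independent.
\end{lemma}

\begin{proof}
The orbit polytope of $(1,a,y)$ contains the lattice point obtained by reducing each $a_\sigma$ to $0$ or $1$ modulo $2$. This proves the first assertion.

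Let $P$ be the orbit polytope of $(1,\vones_A,y)$. Up to $\Gamma$, each of its lattice points is $(1,\vones_B,y')$ with $B\subseteq A$ and $y'\in Y_B$. A convex combination giving this point uses only vertices with $B\subseteq hA$, so $y'\in P_B$. Conversely, averaging over the sign changes on $hA\setminus B$ shows that $(1,\vones_B,y')\in P$ for all $y'\in P_B$. This point is a vertex exactly when $B=A$ and $y'\in H_Ay$.

Finally, if $\kappa(C)=0$ for a nonempty $C\subseteq A$, then $y\in P_B\cap Y_B$ for $B=A\setminus C$.
\end{proof}

\subsection{Construction of the group}

Let $K_1,\dots,K_r\le\Hyp_m$ be as in Proposition~\ref{prop:encode}, and put $G=\Hyp_m\times\Hyp_r$. Let $M$ be the lattice of all $u\in\zz^G$ whose entries have the same parity. Set
\[
Y=\zz^m\oplus\zz^r\oplus M,\qquad Q=\ff_2\oplus\ff_2\oplus\ff_2\oplus\ff_2^r,\qquad\tau=(1,0,0,0),
\]
\[
\pi(w,d,u)=\Bigl(0,\ \sum_iw_i,\ u_{\id},\ d\Bigr)\bmod 2 .
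\]
The group $G$ acts on $\zz^m$ and $\zz^r$ through its two factors, on $M$ by left translation, and on $Q$ by permuting the last $r$ coordinates. The vector $w$ will carry the equation. The vector $d$ keeps the tests apart, and $u$ aligns them.

Let $D\le\Hyp_r$ be the group of diagonal matrices and $q=e_1+\dots+e_{r-1}$. For $j=0,\dots,r+2$ we define a subgroup $L_j\le G$ and a vector $\kappa_j\in Q$ fixed by it:
\begin{center}
\begin{tabular}{lll}
\toprule
$j$ & $L_j$ & $\kappa_j$\\
\midrule
$1,\dots,r-1$ & $K_j\times D$ & $(1,1,0,e_j)$\\
$r$ & $K_r\times D$ & $(1,1,0,0)$\\
$r+1$ & $G$ & $(1,0,0,\vones)$\\
$r+2$ & $G$ & $(1,0,1,0)$\\
$0$ & $\{\id\}$ & $(1,0,0,q)+\kappa_1+\dots+\kappa_{r+2}$\\
\bottomrule
\end{tabular}
\end{center}
These $r+3$ vectors form a basis of $Q$. Indeed, consider a combination of $\kappa_1,\dots,\kappa_{r+2}$ whose third and last coordinates vanish. It involves neither $\kappa_{r+2}$ nor $\kappa_{r+1}$, so its first two coordinates agree. Hence it is not $(1,0,0,q)$, and it is zero only if it is trivial.

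Let $\mathcal C$ be the disjoint union of the coset spaces $G/L_j$, and put
\[
E=\{\pm1\}^{\mathcal C},\qquad H=E\rtimes G,\qquad\Sigma=\mathcal C\times\{\pm1\},\qquad\kappa(gL_j,\pm1)=g\kappa_j .
\]
The group $H$ acts on $\Sigma$ as a wreath product, with one orbit $\Sigma_j$ for each $j$. We let $E$ act trivially on $\zz^m$, $\zz^r$ and $Q$, and on $M$ by
\begin{equation}\label{eq:gate}
(\eta u)_g=\Bigl(\prod_{j=0}^{r+2}\eta(gL_j)\Bigr)u_g\qquad(\eta\in E,\ g\in G).
\end{equation}
This defines $\Lambda$ and $\Gamma$. A basis of $\Lambda$ identifies $\Gamma$ with a subgroup of $\GL_n(\zz)$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We have the decomposition
\[
\Lambda\otimes\rr=\rr\oplus\bigoplus_j\rr^{\Sigma_j}\oplus\rr^m\oplus\rr^r\oplus\rr^G .
\]
On each summand other than the first, a subgroup acts on the coordinate lines by distinct nontrivial characters, and $\Gamma$ permutes these lines transitively. For $\rr^G$ this subgroup is $E$. So the summands are irreducible. They are pairwise non-isomorphic, since their kernels differ. Hence $\fix(\Gamma)$ is the first summand, and an orbit polytope has dimension $n-1$ exactly when the point has a nonzero component in each other summand.

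The point $(t,0,0)$ lies in $\Lambda$ exactly for even $t$. So for even $t$ all core points are fixed, and for odd $t$ there is a unique translate with $t=1$.

\smallskip
\emph{Step 1: a normal form.} Let $z=(1,\vones_A,y)$, $y=(w,d,u)$, be a core point whose orbit polytope has dimension $n-1$. The set $A$ meets all $r+3$ orbits $\Sigma_j$. By Lemma~\ref{lem:selector} it has at most $\dim Q=r+3$ elements. So it contains exactly one selector $(g_jL_j,\pm1)$ from each orbit. The third coordinate of $\tau+\kappa(A)$ is then zero, so $u$ has even entries.

Average $y$ over the group of all $\eta\in E$ with $\eta(g_jL_j)=1$ for every $j$. This group preserves $A$. By \eqref{eq:gate}, the average keeps $w$, $d$ and those $u_g$ for which $gL_j=g_jL_j$ for all $j$. It replaces all other $u_g$ by zero. The result lies in $P_A\cap Y_A=H_Ay$, so it has the same norm as $y$ and equals $y$. Since $u\ne0$ and $L_0$ is trivial, $u$ is supported on $g_0$, and $g_jL_j=g_0L_j$ for all $j$.

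After applying an element of $H$, we thus have
\begin{equation}\label{eq:normal}
\begin{gathered}
A=\{(L_j,+1):0\le j\le r+2\},\qquad u=\nu e_{\id}\ \text{ with }\ \nu\in2\zz\setminus\{0\},\\
w\ne0,\qquad \textstyle\sum_iw_i\equiv0,\qquad d\equiv q\pmod2 .
\end{gathered}
\end{equation}
Here $H_A$ lies in $E$ and fixes $y$. So an orbit contains at most one point of the form \eqref{eq:normal}, and $P_A=\{y\}$. We identify subsets $B\subseteq A$ with sets of indices $j$. As $A$ has one element in each orbit, $P_B$ is the convex hull of the orbit of $y$ under the pointwise stabilizer of $B$ in $H$. The image of this stabilizer in $G$ is $\bigcap_{j\in B}L_j$.

We claim that a point of the form \eqref{eq:normal} is a core point if and only if
\begin{equation}\label{eq:conditions}
w\text{ is $K_j$-even for }j=1,\dots,r,\qquad d=(\pm1,\dots,\pm1,0),\qquad|\nu|<|G| .
\end{equation}

\smallskip
\emph{Step 2: the conditions are necessary.} Let $B=\{j\}$ with $j\ge1$. The stabilizer of $B$ contains $L_j$, and also the element of $E$ that equals $-1$ only on the coset $L_0$. The latter changes the sign of $\nu$. So $P_B$ is $L_j$-invariant and contains $(w,d,\pm u)$ and $(w,d,0)$.

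For $j\le r$, the set $P_B$ therefore contains $(w',\delta,0)$ for every $w'\in\conv(K_jw)$, where $\delta=e_j$ if $j<r$ and $\delta=0$ if $j=r$. This point lies in $Y_B$ if $w'$ is integral with odd sum. Hence $w$ is $K_j$-even.

For $j=r+1$, the set $P_B$ contains the point $(0,\vones,0)\in Y_B$ if $\|d\|_1\ge r$. So $\|d\|_1<r$, and together with $d\equiv q$ this gives $d=(\pm1,\dots,\pm1,0)$.

For $j=r+2$, averaging over $G$ gives $(0,0,\pm\nu\vones/|G|)\in P_B$. Since $(0,0,\vones)\in Y_B$, we must have $|\nu|<|G|$.

\smallskip
\emph{Step 3: the conditions are sufficient.} Assume \eqref{eq:conditions}, and suppose that $y'=(w',d',u')\in P_B\cap Y_B$ for some $B\subsetneq A$. We compare coordinates in
\begin{equation}\label{eq:class}
\pi(y')=\tau+\kappa(B).
\end{equation}
Since $\|u'\|_1\le|\nu|<|G|$, the vector $u'$ has a zero entry, so all its entries are even. Thus $\kappa(B)$ has first coordinate $1$ and third coordinate $0$.

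If $0\in B$, then $w'=w$ and $d'=d$. So $\pi(y')=\pi(y)$ and $\kappa(B)=\kappa(A)$. This contradicts the linear independence of the $\kappa_j$. Hence $0\notin B$, and the third coordinate gives $r+2\notin B$.

Suppose that $B$ contains some $j\in\{1,\dots,r\}$. Then $d'_r=0$, so $r+1\notin B$ by the last coordinate of \eqref{eq:class}. The first two coordinates of $\kappa(B)$ now agree, which forces $w'$ to have odd sum. But $w'\in\conv(K_jw)$ and $w$ is $K_j$-even.

Only $B=\{r+1\}$ remains, as $B$ is nonempty. Then all entries of $d'$ are odd, contrary to $\|d'\|_1\le r-1$. By Lemma~\ref{lem:selector}, the claim follows.

\smallskip
Every point satisfying \eqref{eq:normal} and \eqref{eq:conditions} has an orbit polytope of dimension $n-1$. By Proposition~\ref{prop:encode}, the choices for $w$ correspond to $Z(f)\times\{\pm1\}$. There are $2^{r-1}$ choices for $d$ and $|G|-2$ choices for $\nu$. The theorem follows with $c=2^r(|G|-2)$.
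\end{proof}

\subsection{Undecidability}

By \cite{Mat}, no algorithm decides whether an integer polynomial has an integer zero.

\begin{corollary}
Each of the following problems is undecidable.
\begin{enumerate}[(a)]
\item Given a finite group $\Gamma\le\GL_n(\zz)$ with one-dimensional fixed space, does it have a lattice-free orbit polytope of dimension $n-1$?
\item Given such a group, does it have only finitely many of these polytopes up to translation?
\item Given a permutation group and a rational invariant subspace, is this subspace spanned by the orbit of a core point?
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem~\ref{thm:universal}. For (b), regard $f$ as a polynomial in one more variable. It then has either no zeros or infinitely many.

For (c), take $\Gamma$ from Theorem~\ref{thm:universal}, and let $\Omega$ be the union of the $\Gamma$-orbits of the coordinate functionals. The group permutes $\Omega$, and $\iota(x)=(\varphi(x))_{\varphi\in\Omega}$ is an equivariant embedding with $\iota(\rr^n)\cap\zz^\Omega=\iota(\zz^n)$. So $\iota$ identifies the core points in $\rr^n$ with those in $\iota(\rr^n)$. The orbit of a core point spans this subspace exactly when its polytope has dimension $n-1$.
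\end{proof}

\begin{remark}
There is no conflict with Theorem~\ref{thm:decide}. The groups constructed here always have infinitely many core points whose polytopes have smaller dimension. It remains open whether one can decide finiteness of the set of \emph{all} core points up to normalizer equivalence.
\end{remark}

\end{document}
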